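# On Long Horizons and Resonance in Synchronized Fleming-Viot Particle Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synchronized Fleming-Viot system estimates the survival probability $p_T$ of a killed Markov process with $N$ particles, which are resampled whenever $K$ of them are dead. Cérou, Guyader and Rousset proved a central limit theorem for fixed $T$. We determine how far it extends when $\log(1/p_T)$ grows subexponentially with $N$ and $1-K/N\to\theta\in(0,1]$, for processes satisfying a uniform forgetting condition and a continuity condition. The theorem persists exactly as long as $\log(1/p_T)=o(N)$. When $\log(1/p_T)$ is proportional to $N$, a periodic environment can resonate with $\theta$, and we construct two-state chains for which the limit is not lognormal. When $\log(1/p_T)\gg N$, we prove a lower bound that needs no periodicity: at equal $N$ and for every $\theta<1$, the error on $\log p_T$ exceeds that of the classical system ($K=1$) by an explicit factor larger than one. This holds even though the variance in the central limit theorem can favor synchronization, by a factor arbitrarily close to $(1+\theta)/2$.

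## 1 Introduction

Let $X$ be a possibly time-inhomogeneous Markov process on $F\cup\{\partial\}$, started in $F$ and absorbed at the isolated point $\partial$ at time $\tau_\partial$. We suppose that $p_t:=\mathbb P(\tau_\partial>t)$ is continuous and strictly decreasing to $0$. The algorithm below commutes with deterministic time changes, so we choose the clock in which
$$p_t=e^{-t}.$$
The horizon $T=\log(1/p_T)$ then measures how rare survival is. Functions on $F$ are always extended by $0$ at $\partial$.

**Definition 1.1** (Synchronized Fleming-Viot particle system [7]). Fix $1\le K<N$.

- The particles $X^1_0,\dots,X^N_0$ are independent copies of $X_0$.
- They follow the dynamics of $X$ independently, until $K$ of them are at $\partial$.
- At that instant, each dead particle takes the position of one of the $N-K$ survivors, chosen uniformly and independently, and the procedure starts again.

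Let $\tau_1<\tau_2<\cdots$ be the branching times, and $\mathcal B_t$ their number in $[0,t]$. With $\theta_N:=1-K/N=:e^{-\delta_N}$, set
$$\rho_t:=\theta_N^{\mathcal B_t},\qquad \eta^N_t(\varphi):=\frac1N\sum_{n=1}^N\varphi(X^n_t),\qquad \gamma^N_t:=\rho_t\eta^N_t,\qquad p^N_t:=\gamma^N_t(\mathbf 1_F).$$
All these quantities are set to $0$ from time $\tau_\infty:=\lim_j\tau_j$ on.

For fixed $T$, the estimator $p_T^N$ is asymptotically normal. This is proved in [4] for the classical system $K=1$, and in [7] when $\theta_N\to\theta\in(0,1)$. It is also shown in [7] that $\tau_j$ stays close to the quantile $t_j=j\delta_N$, and that the asymptotic variance is that of a system branching at the quantiles. Other adaptive algorithms are likewise equivalent, for a fixed horizon, to their non-adaptive counterparts [6, 9]. For Feynman-Kac systems with deterministic resampling times, Bérard, Del Moral and Doucet [2] reached horizons proportional to $N$. Under mixing assumptions, they found a lognormal limit governed by the same variance.

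One might therefore expect the variance of [7] to govern long horizons too. We show that it does not. Since $p^N_{\tau_j}=\theta_N^j$, one has the identity
$$\tau_j-t_j=\log\big(p^N_{\tau_j}/p_{\tau_j}\big).\tag{1.1}$$
The error made so far thus decides when the next branchings occur, and hence how much variance they add. This feedback is negligible for $T=o(N)$ (Theorem 2.1). For $T$ of order $N$, in a resonant periodic environment, it leads to a diffusion with a periodic coefficient (Theorem 2.2).

The feedback also bears on a question discussed in [7], namely whether $K=1$ is the best choice. Values of $K$ are compared in [3, 7] in the idealized case, where all living particles have the same chance of survival. Outside this case, a well-tuned synchronized system can have a smaller asymptotic variance than the classical one (Corollary 2.6). Theorem 2.3 shows that, at equal $N$, this advantage is always reversed when $N\ll T\le e^{o(N)}$. All these results rely on Assumptions A, B and C below. We refer to [5] for the link between such systems and Adaptive Multilevel Splitting.

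Section 2 contains the assumptions and the statements. The particle system is analyzed in Section 3. The analytic inequalities and the examples are collected in Section 4.

## 2 Main results

### 2.1 Assumptions

We write
$$Q_{s,t}\varphi(x):=\mathbb E[\varphi(X_t)\mid X_s=x],\qquad \bar Q_{s,t}:=e^{t-s}Q_{s,t},\qquad \pi_t:=\mathcal L(X_t\mid\tau_\partial>t),$$
so that $\pi_s\bar Q_{s,t}=\pi_t$. The first assumption is a regularity condition. In particular, it rules out simultaneous killings.

**Assumption A.** *The process $X$ is càdlàg and strong Markov on a Borel subset of a Polish space. From every starting time and position in $F$, the law of $\tau_\partial$ is atomless, and $r\mapsto Q_{r,t}\varphi(X_r)$ is almost surely càdlàg for every $t$ and every bounded measurable $\varphi$.*

The second one says that the conditioned process forgets its initial state. Criteria for properties of this type can be found in [8].

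**Assumption B.** *There is a bounded measurable function $(t,x)\mapsto h_t(x)\ge0$ such that*
$$\zeta(L):=\sup_{s\ge0,\ t\ge s+L}\ \sup_{\|\varphi\|_\infty\le1}\big\|\bar Q_{s,t}\varphi-h_s\,\pi_t(\varphi)\big\|_\infty\xrightarrow[L\to\infty]{}0 .$$

It follows that the operators $\bar Q_{s,t}$ are uniformly bounded, that $\pi_t(h_t)=1$, and that $\bar Q_{s,t}h_t=h_s$. Hence $e^th_t(X_t)$ is a martingale. Writing $\mathbb V_\mu$ for the variance under $\mu$, we define
$$v(t):=\mathbb V_{\pi_t}(h_t).$$
The second moment of the martingale is $e^t(1+v(t))$, so that
$$t\mapsto e^t(1+v(t))\ \text{ is non-decreasing.}\tag{2.1}$$

**Assumption C.** *The function $v$ is uniformly continuous on $[0,\infty)$.*

Hard killing is allowed, $h$ need not be bounded away from $0$, and we do not assume that $\tau_\infty=\infty$.

### 2.2 Main results

From now on Assumptions A, B and C are in force, and $N$ goes to infinity, possibly along a subsequence. The parameters $K=K_N$ and $T=T_N$ satisfy
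$$\theta_N\to\theta=e^{-\delta}\in(0,1],\qquad T\to\infty,\qquad \log T=o(N).$$
The case $\theta=1$ includes the classical system. Set
$$c_N(t):=\Big(\frac1{\theta_N}-1\Big)+\Big(\frac1{\theta_N}-\theta_N\Big)v(t),$$
$$\Sigma^N_T:=\sum_{1\le j\le T/\delta_N}c_N(j\delta_N),\qquad S_T:=\int_0^T(1+2v(t))\,dt .$$
Both $\Sigma^N_T$ and $S_T$ are of order $T$. Since $\mathbb V_{\pi_t}(\bar Q_{t,T}\mathbf 1_F)=v(t)+O(\zeta(T-t))$, the quantity $\Sigma_T^N$ equals, up to $o(T)$, the relative asymptotic variance of $p^N_T$ given in [7], evaluated at $\theta_N$. In the same sense, $S_T$ is the one given in [4] for $K=1$.

We begin with the exact range of the central limit theorem.

**Theorem 2.1.** *The ratio $p^N_T/p_T$ tends to $1$ in probability if and only if $T=o(N)$. In that case,*
$$\sqrt{N/\Sigma_T^N}\,\Big(\frac{p_T^N}{p_T}-1\Big)\xrightarrow{\ d\ }\mathcal N(0,1).$$
*Moreover, $\liminf\Sigma^N_T/S_T\ge(1+\theta)/2$, and $\Sigma_T^N/S_T\to1$ if $\theta=1$.*

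We call the environment *periodic* if $v(t)-v_\infty(t)\to0$ as $t\to\infty$, for some continuous function $v_\infty$ with period $\ell$ and mean $\bar v$. We call it *resonant* if, in addition, $\delta>0$ and $q\delta\in\ell\mathbb Z$ for some integer $q\ge1$. In the resonant case we define the $\delta$-periodic function
$$a(z):=\frac{e^\delta-1}{\delta}+\frac{2\sinh\delta}{\delta}\cdot\frac1q\sum_{i=1}^qv_\infty(z+i\delta).$$
In the periodic non-resonant case, $a$ denotes the constant $(e^\delta-1+2\bar v\sinh\delta)/\delta$, read as $1+2\bar v$ when $\delta=0$.

**Theorem 2.2.** *Let the environment be periodic. If it is resonant, suppose that $N(\delta_N-\delta)/\delta\to b\in\mathbb R$, and otherwise set $b=0$. Then the process $\big(\log(p^N_{uN}/p_{uN})\big)_{u\ge0}$ converges in distribution, locally uniformly, to the solution of*
$$dZ_u=-\tfrac12\,a(Z_u+bu)\,du+\sqrt{a(Z_u+bu)}\,dW_u,\qquad Z_0=0,\tag{2.2}$$
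*where $W$ is a Brownian motion. If $a$ is of class $C^2$ and not constant, then $Z_u$ is not Gaussian for any $u>0$.*

The limit is therefore lognormal for the classical system and in the absence of resonance. At resonance, it is sensitive to a single particle. For instance, if $\theta=1/2$ and $K=N/2+i$, then $b=2i/\log2$.

When $T\gg N$, the relevant quantity is the error on $\log p_T$. We normalize it by setting
$$\Lambda_N:=\frac{2N}{S_T}\big(\log p_T-\log p_T^N\big).$$
Our lower bound requires no periodicity, and no condition on the speed at which $\theta_N$ converges.

**Theorem 2.3.** *Suppose that $T/N\to\infty$. If $\theta=1$, then $\Lambda_N\to1$ in probability. If $\theta<1$, then $\mathbb P(\Lambda_N\ge\kappa(\theta)-\varepsilon)\to1$ for every $\varepsilon>0$, where*
$$\kappa(\theta):=\frac{\delta(1+\theta)}{\delta+2}\Big(1+\frac{\sqrt3}2\coth\frac{\sqrt3\,\delta}2\Big)>1 .$$

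At exact resonance the limit can be computed.

**Proposition 2.4.** *Suppose that the environment is resonant, that $K_N-(1-\theta)N\to0$ and that $T/N\to\infty$. Then*
$$\Lambda_N\xrightarrow{\ \mathbb P\ }\frac{H}{1+2\bar v}\ \ge\ \frac\delta2\coth\frac\delta2,\qquad\text{where}\quad \frac1H:=\frac1\delta\int_0^\delta\frac{dz}{a(z)} .$$

The central limit theorem only sees the value $a(0)$, whereas long horizons are governed by the harmonic mean of $a$. The next result shows that (2.1) is essentially the only constraint on a periodic function $v$.

**Proposition 2.5.** *Let $\delta>0$, and let $v>0$ be a smooth $\delta$-periodic function with $1+v+v'>0$. There is a killed chain on $F=\{1,2\}$, with smooth positive $\delta$-periodic rates, such that $p_t=e^{-t}$, Assumptions A, B and C hold, and $\mathbb V_{\pi_t}(h_t)=v(t)$.*

Adding the coordinate $t\bmod\delta$ makes this chain time-homogeneous, as in [7].

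**Corollary 2.6.** *Let $\theta\in(0,1)$, $\varepsilon>0$ and $K_N-(1-\theta)N\to0$. There is a two-state chain with the following three properties.*

1. *If $T=o(N)$, then $\lim\Sigma^N_T/S_T\le(1+\theta)/2+\varepsilon$.*
2. *If $T=uN$ with $u>0$, then $p^N_T/p_T$ has a limit law, which is not lognormal.*
3. *If $T/N\to\infty$, then $\Lambda_N$ converges in probability to a constant between $\frac\delta2\coth\frac\delta2$ and $\frac\delta2\coth\frac\delta2+\varepsilon$.*

The constants of Theorem 2.1 and Proposition 2.4 are thus sharp. For $\theta=1/2$, one and the same chain gives the synchronized system a variance almost 25% below the classical one when $T\ll N$, and an error on $\log p_T$ about 4% above the classical one when $T\gg N$.

We do not claim that $\kappa(\theta)$ is optimal. The best constant in Theorem 2.3 lies between $\kappa(\theta)$ and $\frac\delta2\coth\frac\delta2$, that is, between $1.008$ and $1.040$ for $\theta=1/2$. Note also that all comparisons are made at equal $N$. They do not take into account the lower cost and the easier parallelization of synchronized systems pointed out in [7].

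## 3 Proofs

### 3.1 Overview

Let $(\mathcal F_t)$ be the filtration of the particle system, and let $\pi^N_t:=\gamma^N_t/p^N_t$ be the empirical law of the living particles. For $t<\tau_\infty$, one has $\theta_N\rho_t\le p_t^N\le\rho_t$. Following [15, 4, 7], we work with a martingale, here
$$M_t:=e^t\gamma^N_t(h_t)=\frac{p^N_t}{p_t}\,\pi^N_t(h_t).$$
We compute the compensator of $M^2$ and show that $\pi^N_t$ stays close to $\pi_t$ up to time $T$. Together with (1.1), this expresses the local drift and variance of $\log M$ in terms of $\log M$ itself (Proposition 3.4). The three theorems follow from that description.

The letters $C$ and $c$ denote positive constants that do not depend on $N$ or $T$.

### 3.2 Martingale estimates

We need an exponential bound that is uniform in $K$. See [9, 13] for related bounds in other settings.

**Lemma 3.1.** *Let $(f_r)_{s\le r\le t}$ be measurable functions with $|f_r|\le1$, such that $f_r(X_r)$ is a càdlàg supermartingale from every starting point. Then, for $x\in[0,1]$,*
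$$\mathbb P\Big(\sup_{s\le r\le t}\gamma^N_r(f_r)-\gamma^N_s(f_s)>x\rho_s\ \Big|\ \mathcal F_s\Big)\le e^{-Nx^2/4}.$$
*If $f_r(X_r)$ is a martingale, then so is $\gamma^N_r(f_r)$, and for $i=1,2$,*
$$\mathbb E\big[(\gamma^N_t(f_t)-\gamma^N_s(f_s))^{2i}\mid\mathcal F_s\big]\le C\rho_s^{2i}N^{-i}.$$

*Proof.* We may assume that $s<\tau_\infty$ and normalize $\rho_s$ to $1$. For $\lambda=x/2$ and $r<\tau_\infty$, set
$$\Psi_r:=e^{N\lambda^2\rho_r^2}\prod_{n=1}^N\big(1+\lambda\rho_rf_r(X_r^n)\big).$$
Between two resamplings, up to and including the $K$-th death, this is a product of independent positive supermartingales.

Consider a resampling, at which $\rho$ changes from $\rho_-$ to $\rho_+=\theta_N\rho_-$. Let $y_n=\lambda\rho_+f_r(X^n_r)$ for the $N-K$ survivors, and let $\bar y$ be the mean of these numbers. The product equals $\prod(1+y_n/\theta_N)$ before the resampling. Its conditional mean afterwards is $(1+\bar y)^K\prod(1+y_n)$.

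The function $g(y):=y-\log(1+y)$ is non-negative, and $|g'(y)|\le2|y|$ for $|y|\le1/2$. Since $K\bar y+\sum y_n=\sum y_n/\theta_N$, the logarithm of the ratio of the conditional mean to the earlier value is at most
$$\sum_n\big(g(y_n/\theta_N)-g(y_n)\big)\le\sum_ny_n^2(\theta_N^{-2}-1)\le N\lambda^2(\rho_-^2-\rho_+^2).$$
Hence $\Psi$, stopped at any branching time, is a supermartingale.

From $0\le g(y)\le y^2$ we get $\Psi_r\ge e^{N\lambda\gamma_r^N(f_r)}$ and $\Psi_s\le e^{N\lambda^2+N\lambda\gamma^N_s(f_s)}$. The maximal inequality yields the bound $e^{N\lambda^2-N\lambda x}=e^{-Nx^2/4}$. Times $r\ge\tau_\infty$ do not change the supremum, because $\rho_{\tau_j}\to0$.

In the martingale case, resampling preserves the conditional mean of $\gamma^N_r(f_r)$. This process is therefore a bounded martingale when stopped at $\tau_j$, and we let $j\to\infty$. The moment bounds follow from the tail bound for $\pm f$, since the increment is at most $2\rho_s$ in absolute value. ∎

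The next identity is a variant of the quadratic variation analysis of [7, Section 3.3].

**Lemma 3.2.** *The process $M_t^2-V_t/N$ is a martingale, where*
$$V_t:=e^{2t}\rho_t^2\,\eta_t^N(h_t^2)+\sum_{\tau_j\le t}(e^{\tau_j}\theta_N^j)^2\Big[\Big(\frac1{\theta_N}-1\Big)\pi^N_{\tau_j}(h_{\tau_j}^2)+\frac{1-\theta_N}{1-K/N^2}\,\mathbb V_{\pi^N_{\tau_j}}(h_{\tau_j})\Big].$$

*Proof.* By independence, the process
$$M_t^2-\frac1Ne^{2t}\rho_t^2\eta_t^N(h_t^2)=\frac{\rho_t^2}{N^2}\sum_{n\ne n'}e^th_t(X^n_t)\,e^th_t(X_t^{n'})$$
is a martingale between resamplings. At time $\tau_j$, let $\mu$ be the empirical law of the survivors, $R=e^{\tau_j}\theta_N^j$ and $h=h_{\tau_j}$. In conditional mean, the resampling increases $M^2$ by $R^2(1-\theta_N)\mathbb V_\mu(h)/N$. It also changes $e^{2t}\rho_t^2\eta^N_t(h^2)$ from $R^2\mu(h^2)/\theta_N$ to $R^2\mu(h^2)$. The mean jump of the displayed process is thus
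$$\frac{R^2}N\Big[\Big(\frac1{\theta_N}-1\Big)\mu(h^2)+(1-\theta_N)\mathbb V_\mu(h)\Big].$$
The conditional means of $\pi^N_{\tau_j}(h^2)$ and $\mathbb V_{\pi^N_{\tau_j}}(h)$ are $\mu(h^2)$ and $(1-K/N^2)\mathbb V_\mu(h)$. This proves the claim for the process stopped at $\tau_j$. Since $V_r\le Ce^{2t}$ for $r\le t$, we may let $j\to\infty$. ∎

### 3.3 Convergence of empirical measures over long horizons

For $\varepsilon\in(0,1/2]$ and $m\ge1$, let $\mathcal G(\varepsilon,m)$ be the event on which $\tau_\infty>T$ and
$$|\pi^N_t(h_t^l)-\pi_t(h_t^l)|\le\varepsilon\qquad(t\le T,\ l=1,2),\tag{3.1}$$
$$|M_t/M_s-1|\le\varepsilon\qquad(s\le t\le T,\ t-s\le m).\tag{3.2}$$

**Lemma 3.3.** *One has $\mathbb P(\mathcal G(\varepsilon,m)^c)\le CTe^{-cN}$, where $C$ and $c$ may depend on $\varepsilon$ and $m$.*

*Proof.* Let $L$ and $1/\xi$ be integers, to be chosen later. Fix $s\in L\mathbb N$, work on $\{s<\tau_\infty\}$, and divide $[s,s+2L]$ by a grid of mesh $\xi$. Let $f_r$ be one of the functions
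$$\mathbf 1_F,\qquad e^{r-s}h_r,\qquad-(e^{r-s}h_r)^2 .$$
In each case $f_r(X_r)$ is a supermartingale, so $f_r\ge Q_{r,t}f_t$ for $r\le t$.

After dividing by a constant, apply Lemma 3.1 to $f$ on each grid interval, and to $\pm Q_{\cdot,t}f_t$ on $[s,t]$ for each grid point $t$. Outside an event of probability $Ce^{-cN}$, we obtain
$$\pi^N_sQ_{s,t''}f_{t''}-\xi e^{-2L}\le\frac{\gamma^N_r(f_r)}{p^N_s}\le\pi^N_sQ_{s,t'}f_{t'}+\xi e^{-2L}$$
for all consecutive grid points $t'<t''$ and all $r\in[t',t'']$.

Set $\nu_r:=e^{r-s}\gamma^N_r/p_s^N$ and $h^0:=\mathbf 1_F$, and multiply these inequalities by $e^{(1-l)(r-s)}$ for $l=0,1,2$ respectively. We find that $\nu_r(h_r^l)$ lies between $\pi^N_s\bar Q_{s,t'}h^l_{t'}$ and $\pi^N_s\bar Q_{s,t''}h^l_{t''}$, up to an error $O(\xi)$ that is uniform in $L$. For $r\in[s+L,s+2L]$, Assumption B then gives
$$\big|\nu_r(h^l_r)-\pi^N_s(h_s)\,\pi_r(h_r^l)\big|\le C_0\Big(\zeta(L)+\xi+\sup_{|t-t'|\le\xi}|v(t)-v(t')|\Big),$$
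where $C_0$ depends on neither $L$ nor $\xi$. By Hoeffding's inequality, the same bound holds for $s=0$ and $r\in[0,L]$, with $1$ in place of $\pi_s^N(h_s)$, outside another event of probability $Ce^{-cN}$.

Choose $L$ and $\xi$ so that the right-hand side is a sufficiently small multiple of $\varepsilon$. Suppose that $\pi^N_s(h_s)\ge1/2$. Then $\nu_r(\mathbf 1_F)>0$, so that $\tau_\infty>s+2L$. Since $\pi^N_r=\nu_r/\nu_r(\mathbf 1_F)$, inequality (3.1) holds on $[s+L,s+2L]$. It holds on $[0,L]$ for the same reason. As (3.1) at time $s$ implies $\pi^N_s(h_s)\ge1/2$, it propagates to $[0,T]$ by induction.

Finally, (3.1) gives $M_i\ge e^i\rho_i\theta_N/2$ at every integer time $i\le T$. Lemma 3.1, applied on the intervals $[i,i+m+1]$, then gives (3.2). ∎

### 3.4 Coarsening the time

Since $\log T=o(N)$, a diagonal argument provides $\varepsilon_N\to0$ and $m=m_N\to\infty$ such that $\mathcal G:=\mathcal G(\varepsilon_N,m_N)$ satisfies $\mathbb P(\mathcal G^c)\le N^{-3}$ for large $N$. Decreasing $m$ if necessary, we assume that $m\le\frac15\log(N\wedge T)$ and that $n:=T/m$ is an integer. For $0\le k<n$, set
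$$I_k:=(km,(k+1)m],\qquad s_k:=\frac1m\int_{I_k}(1+2v),\qquad a_k(z):=\frac1m\sum_{j\in\mathbb Z:\ j\delta_N+z\in I_k}c_N(j\delta_N+z).$$
Below, $o(1)$ denotes a quantity bounded by a deterministic null sequence, uniformly in $k$ and $z$. Since $\delta_N\le c_N\le C\delta_N$, we have $1-o(1)\le a_k\le C$. Note also that $\sum_kma_k(0)=\Sigma^N_T$ and $\sum_kms_k=S_T$.

**Proposition 3.4.** *There are random variables $Y_0,\dots,Y_n$ with the following properties.*

*(i) With probability tending to one, $Y_k=\log M_{km}$ for all $k$, and $\log(p^N_t/p_t)=Y_{\lfloor t/m\rfloor}+o(1)$ for all $t\le T$.*

*(ii) Let $\Delta_k:=Y_{k+1}-Y_k$ and $\mathbb E_k:=\mathbb E[\,\cdot\mid Y_0,\dots,Y_k]$. Almost surely, $\Delta_k=o(1)$, $\mathbb E_k\Delta_k^4\le Ce^{4m}/N^2$, and*
$$\mathbb E_k\Delta_k=-\frac m{2N}\big(a_k(Y_k)+o(1)\big),\qquad\mathbb E_k\Delta_k^2=\frac mN\big(a_k(Y_k)+o(1)\big).$$

*Proof.* Say that step $k$ is *regular* if $\mathbb P(\mathcal G^c\mid\mathcal F_{km})\le N^{-2}$. By Doob's inequality, all steps are regular with probability at least $1-1/N$.

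Consider a regular step, and let $s=km$ and $t=s+m$. Since $\mathcal G$ has positive conditional probability, we have $s<\tau_\infty$ and $M_s\ge e^s\rho_s\theta_N/2$ almost surely. Put $z=\log M_s$ and $D_k=M_t/M_s-1$. Then $D_k^2$ and $|V_t-V_s|/M_s^2$ are at most $Ce^{2m}$.

On $\mathcal G$, every $\tau_j\in I_k$ satisfies $e^{\tau_j}\theta_N^j=M_{\tau_j}/\pi^N_{\tau_j}(h_{\tau_j})=M_s(1+o(1))$, which means that
$$\tau_j=j\delta_N+z+o(1).$$
By (3.1) and Assumption C, the corresponding term of the sum in $V$ equals $M_s^2\,(c_N(j\delta_N+z)+o(\delta_N))$. Here $v$ is extended by $v(0)$ to negative times.

The indices involved are $\mathcal B_s<j\le\mathcal B_t$. For $r\in\{s,t\}$, we have $\delta_N\mathcal B_r=r-z+O(1)$, because $e^r\rho_r=M_r/\eta^N_r(h_r)$. This set of indices thus differs from the one in $a_k(z)$ by $O(1/\delta_N)$ elements, each of which contributes $O(\delta_N)$. The first term of $V$ is $O(M_s^2)$ at times $s$ and $t$. Consequently, on $\mathcal G$,
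$$(V_t-V_s)/M_s^2=m\,(a_k(z)+o(1)).$$
As $e^{2m}N^{-2}=o(1/N)$, Lemmas 3.1 and 3.2 give
$$\mathbb E[D_k\mid\mathcal F_s]=0,\qquad\mathbb E[D_k^2\mid\mathcal F_s]=\frac mN(a_k(z)+o(1)),\qquad\mathbb E[D_k^4\mid\mathcal F_s]\le\frac{Ce^{4m}}{N^2}.$$

Now set $Y_0=\log(M_0\vee\frac12)$. If step $k$ is regular and $Y_k=\log M_{km}$, let $\Delta_k=\log(1+D_k)$ when $|D_k|\le\varepsilon_N$, and $\Delta_k=0$ otherwise. Both $\Delta_k-D_k+D_k^2/2$ and $\Delta_k^2-D_k^2$ are then $O(\varepsilon_ND_k^2+e^{2m}\mathbf 1_{\mathcal G^c})$. In all other cases, let
$$\Delta_k=-\frac{m}{2N}a_k(Y_k)\pm\sqrt{\frac mNa_k(Y_k)},$$
with an independent fair sign.

The estimates in (ii) hold conditionally on $\mathcal F_{km}$ and on the earlier signs, hence also conditionally on $Y_0,\dots,Y_k$. Property (i) holds on $\mathcal G$ when all steps are regular. ∎

Summing the increments gives
$$Y_n-Y_0=-\frac1{2N}\sum_{k<n}m\,a_k(Y_k)+o(T/N)+\mathcal M_n,\tag{3.3}$$
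where $\mathcal M$ is a centered martingale with $\mathbb E\mathcal M_n^2\le CT/N$. Moreover, $Y_0=O_{\mathbb P}(N^{-1/2})$.

We next compare $a_k$ with $s_k$. For $\delta>0$, a *$\delta$-profile* is a $\delta$-periodic function $\psi\ge0$ such that $\int_0^\delta\psi=1$ and $e^z\psi(z)$ is non-decreasing on $\mathbb R$.

**Lemma 3.5.** *If $\theta=1$, then $a_k(z)=s_k+o(1)$. If $\theta<1$, there are $\delta_N$-profiles $\psi_k$ such that*
$$a_k(z)\ge s_k\sinh(\delta_N)\,\psi_k(z)-o(1).$$

*Proof.* If $\theta=1$, then $c_N=\delta_N(1+2v+o(1))$, and $a_k(z)$ is a Riemann sum of a uniformly continuous function.

Let $\theta<1$, and write $I_k=(s,t]$. Define $w$ as $0$ on $(-\infty,s]$, as $1+v$ on $I_k$, and by $w(r)=e^{t-r}w(t)$ for $r>t$. By (2.1), $e^rw(r)$ is non-decreasing. Hence
$$\psi_k(z):=\frac1{m\bar w}\sum_{j\in\mathbb Z}w(z+j\delta_N),\qquad\text{where}\quad\bar w:=\frac1m\int_{\mathbb R}w,$$
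is a $\delta_N$-profile, and $2\bar w-1\ge s_k$. Since $c_N=2\sinh(\delta_N)(1+v)-(1-\theta_N)$, we have
$$a_k=2\bar w\sinh(\delta_N)\,\psi_k-\frac{1-\theta_N}{\delta_N}+O(1/m).$$
By Lemma 4.1, $(1-\theta_N)/\delta_N\le\sinh(\delta_N)\psi_k$, and the claim follows. ∎

### 3.5 Proof of Theorem 2.1

The assertions on $\Sigma^N_T/S_T$ follow from Lemmas 3.5 and 4.1.

Suppose that $T/N$ is bounded away from $0$ along a subsequence. By (3.3), the variable $(N/T)(Y_n-Y_0)$ is bounded in $L^2$ and has mean at most $-\frac12+o(1)$. It cannot tend to $0$ in probability, so $p^N_T/p_T$ does not tend to $1$.

Now let $T=o(N)$. Proposition 3.4 and Doob's inequality give $\max_k|Y_k|\to0$ in probability. By Assumption C, $\max_k|a_k(Y_k)-a_k(0)|\to0$ in probability as well. The predictable quadratic variation of $\mathcal M$ at time $n$ is therefore $(1+o_{\mathbb P}(1))\Sigma_T^N/N$. The conditional Lyapunov condition holds, because
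$$(N/T)^2\sum_k\mathbb E_k\Delta_k^4\le Ce^{4m}/T\to0 .$$
By the martingale central limit theorem [12, Corollary 3.1] and (3.3), $\sqrt{N/\Sigma^N_T}\,Y_n$ is asymptotically standard normal. So is $\sqrt{N/\Sigma_T^N}\,(M_T-1)$.

It remains to replace $M_T$ with $p^N_T/p_T$. The difference $p^N_T/p_T-M_T$ is the terminal value of the martingale
$$r\mapsto e^r\gamma_r^N\big(\bar Q_{r,T}\mathbf 1_F-h_r\big),$$
whose initial value is centered with variance $O(1/N)$. By Lemma 3.1, its increment over $[i,(i+1)\wedge T]$ has conditional second moment at most
$$C(e^i\rho_i)^2\,\zeta\big((T-i-1)_+\big)^2/N .$$
With probability tending to one, $e^i\rho_i\le2/\theta$ for all integers $i\le T$. The sum of the increments for which this inequality holds has second moment $o(T/N)$. Hence $p^N_T/p_T-M_T=o_{\mathbb P}(\sqrt{T/N})$. ∎

### 3.6 Proof of Theorem 2.2 and Proposition 2.4

In the resonant case, define the phase
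$$\Phi_k:=Y_k+(km-Y_k)(1-\delta/\delta_N).$$
If $j\delta_N+Y_k\in I_k$, then $j=(km-Y_k)/\delta_N+O(m)$, so that $j\delta_N+Y_k=j\delta+\Phi_k+O(m/N)$. These indices are consecutive, and there are $m/\delta_N+O(1)$ of them. Replacing $v$ with $v_\infty$ changes $a_k$ by $o(1)$, and $j\mapsto v_\infty(j\delta+\Phi_k)$ is $q$-periodic. Therefore
$$a_k(Y_k)=a(\Phi_k)+o(1).\tag{3.4}$$

In the non-resonant case we set $\Phi_k=Y_k$, and (3.4) still holds. For $\delta=0$, this is Lemma 3.5. For irrational $\delta/\ell$, approximate $v_\infty$ uniformly by trigonometric polynomials. For each integer $l\neq0$, the sums of $e^{2\pi\mathrm i\,lj\delta_N/\ell}$ over consecutive indices $j$ stay bounded as $N\to\infty$, so only the mean of $v_\infty$ contributes.

In both cases, the increments of $\Phi$ are $o(1)$, and
$$\mathbb E_k[\Phi_{k+1}-\Phi_k]=\frac mN\Big(b-\frac{a(\Phi_k)}2+o(1)\Big),\qquad\mathbb E_k[(\Phi_{k+1}-\Phi_k)^2]=\frac mN\big(a(\Phi_k)+o(1)\big).\tag{3.5}$$

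*The diffusion limit.* Take $T=u_0N$, with $u_0$ arbitrary. The function $a$ is continuous, bounded and at least $1$. The martingale problem for $\frac a2\partial^2+(b-\frac a2)\partial$ is thus well posed [14, Theorem 7.2.1]. The jumps of $\Phi$ vanish uniformly, its first two conditional moments satisfy (3.5), and $\Phi_0\to0$ in probability. By the diffusion approximation theorem [10, Theorem 7.4.1], $\Phi_{\lfloor uN/m\rfloor}$ converges to the associated diffusion $\Phi^\infty$ started at $0$. Consequently $Y_{\lfloor uN/m\rfloor}$ converges to $Z_u=\Phi^\infty_u-bu$, which solves (2.2). We conclude with Proposition 3.4(i).

*The limit is not Gaussian.* Let $a$ be $C^2$ and non-constant, and write
$$\Gamma(z):=\int_0^za^{-1/2}=c_0z+P(z),$$
where $c_0>0$ and $P$ is continuous, periodic and non-constant. By Itô's formula, $\Gamma(\Phi^\infty)$ is a diffusion with unit diffusion coefficient and a periodic $C^1$ drift $\beta$. By Girsanov's theorem, its density at time $u$ is
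$$\frac1{\sqrt{2\pi u}}\exp\Big(-\frac{y^2}{2u}+\int_0^y\beta\Big)\ \mathbb E\Big[e^{-\frac12\int_0^u(\beta^2+\beta')(W_r)dr}\ \Big|\ W_u=y\Big].$$
The last factor lies between two positive constants. The logarithm of the density of $\Phi^\infty_u$ is therefore
$$-\frac{c_0^2z^2}{2u}+\Big(c_1-\frac{c_0}uP(z)\Big)z+O(1)$$
for some constant $c_1$. Since $P$ is not constant, this cannot agree almost everywhere with a quadratic polynomial. This proves Theorem 2.2.

*The harmonic mean.* Under the assumptions of Proposition 2.4, we have $b=0$. Since $1-H/a$ has mean zero, there is a periodic $C^2$ function $g$ with $g''-g'=1-H/a$. By (3.5) and Taylor's formula,
$$\mathbb E_k[g(\Phi_{k+1})-g(\Phi_k)]=\frac m{2N}\big(a(\Phi_k)-H+o(1)\big).$$
The function $g$ is bounded, and the martingale part of $g(\Phi_n)$ is $O_{\mathbb P}(\sqrt{T/N})$. Summing over $k$ gives $\sum_km\,a(\Phi_k)=HT+o_{\mathbb P}(T)$. As $S_T/T\to1+2\bar v$, the convergence of $\Lambda_N$ follows from (3.3) and (3.4).

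Finally, (2.1) passes to $v_\infty$. Thus, for some $\delta$-profile $\psi$,
$$a=2(1+\bar v)\sinh(\delta)\,\psi-\frac{1-\theta}\delta .$$
Lemma 4.1 gives $a\ge(1+2\bar v)\sinh(\delta)\psi$, and then
$$\frac H{1+2\bar v}\ge\frac{\delta\sinh\delta}{4\sinh^2(\delta/2)}=\frac\delta2\coth\frac\delta2 .\qquad∎$$

### 3.7 Proof of Theorem 2.3

By (3.3) and Proposition 3.4(i),
$$\Lambda_N=\frac1{S_T}\sum_{k<n}m\,a_k(Y_k)+o_{\mathbb P}(1).\tag{3.6}$$
For $\theta=1$, the result follows from Lemma 3.5.

Let $\theta<1$. The functions $a_k$ may now vary arbitrarily with $k$, and we must show that $Y_k$ cannot keep following their minima. We use a bounded function of two independent copies of $Y$, in the spirit of Glimm's interaction functional [11].

Fix $\xi>0$, and let $G$ be the function given by Lemma 4.2 for the period $\delta_N$. Fix $k_0<k_1$, condition on $Y_0,\dots,Y_{k_0}$, and let $Y'$ be a conditionally independent copy of $Y$. Write $\mathbb E^*$ for the resulting expectation, and set $G_k:=G(Y_k-Y'_k)$. By Proposition 3.4(ii) and Taylor's formula,
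$$\mathbb E^*[G_{k+1}-G_k]=\frac m{2N}\,\mathbb E^*\Big[a_k(Y_k)(G''-G')(Y_k-Y_k')+a_k(Y'_k)(G''+G')(Y_k-Y_k')\Big]+o\Big(\frac mN\Big).$$
Since $G$ is even, the two terms have the same expectation. Lemmas 3.5 and 4.2 then give
$$\begin{aligned}\mathbb E^*[a_k(Y_k)]+\frac Nm\,\mathbb E^*[G_{k+1}-G_k]&=\mathbb E^*\big[a_k(Y_k)\,(1+G''-G')(Y_k-Y'_k)\big]+o(1)\\&\ge e^{-2\xi}\kappa(\theta)\,s_k-o(1).\end{aligned}$$
The increments of $G_k$ telescope and $G$ is bounded, so
$$\mathbb E_{k_0}\sum_{k_0\le k<k_1}m\,a_k(Y_k)\ge\big(e^{-2\xi}\kappa(\theta)-o(1)\big)\sum_{k_0\le k<k_1}m\,s_k-CN.\tag{3.7}$$

Split $\{0,\dots,n-1\}$ into $J=\lceil\sqrt{T/N}\,\rceil$ consecutive groups of nearly equal size. The sum of $m\,a_k(Y_k)$ over a group is $O(T/J)$. The differences between these sums and their conditional means are orthogonal, so their total is $O_{\mathbb P}(T/\sqrt J)=o_{\mathbb P}(T)$. Since $NJ=o(T)$, adding (3.7) over the groups gives
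$$\sum_{k<n}m\,a_k(Y_k)\ge e^{-2\xi}\kappa(\theta)\,S_T-o_{\mathbb P}(T).$$
As $\xi$ is arbitrary, the result follows from (3.6). The inequality $\kappa(\theta)>1$ is Lemma 4.3. ∎

## 4 Supplementary material

### 4.1 Inequalities for profiles

Fix $\delta>0$ and $\theta=e^{-\delta}$. Let $\{z\}\in[0,\delta)$ denote the residue of $z$ modulo $\delta$, and consider the profile
$$\psi_*(z):=\frac{e^{-\{z\}}}{1-\theta}.$$

**Lemma 4.1.** *Every $\delta$-profile $\psi$ is almost everywhere equal to a mixture of translates of $\psi_*$. Moreover, for all $z$,*
$$\sinh(\delta)\,\psi(z)\ge\frac{1+\theta}2\ge\frac{1-\theta}\delta,\qquad\text{and}\qquad\int_0^\delta\frac1\psi\le4\sinh^2\frac\delta2 .$$

*Proof.* In the sense of distributions on $\mathbb R/\delta\mathbb Z$, the measure $\mu:=\psi'+\psi$ is a probability, and $\psi_*'+\psi_*$ is the unit mass at $0$. Hence $\psi=\psi_**\mu$ almost everywhere.

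By monotonicity, $1=\int_{z-\delta}^z\psi\le(e^\delta-1)\psi(z)$, and $\sinh\delta/(e^\delta-1)=(1+\theta)/2$. The second inequality is $\tanh(\delta/2)\le\delta/2$. Finally, Jensen's inequality gives
$$\int_0^\delta\frac1\psi\le\int_0^\delta\frac1{\psi_*}=(1-\theta)(e^\delta-1)=4\sinh^2\frac\delta2.\qquad∎$$

**Lemma 4.2.** *For every $\xi>0$, there is a smooth even $\delta$-periodic function $G$ with $1+G''-G'\ge0$ such that*
$$\sinh(\delta)\ \mathbb E\big[\psi(Y)\,(1+G''-G')(Y-Y')\big]\ge e^{-2\xi}\kappa(\theta)$$
*for all $\delta$-profiles $\psi$ and all i.i.d. real random variables $Y,Y'$. For fixed $\xi$, the function $G$ and its first three derivatives are bounded locally uniformly in $\delta$.*

*Proof.* Let $G_0(z):=\{z\}(\delta-\{z\})/(\delta+2)$. Denoting by $\mathsf D$ the sum of the unit masses on $\delta\mathbb Z$, one has
$$1+G_0''-G_0'=\frac{2\delta}{\delta+2}\Big(\mathsf D+\frac{\{z\}}\delta\Big)\ge0 .$$
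Let $\chi$ be a smooth even probability density supported in $[-\xi,\xi]$, and set $G:=G_0*\chi*\chi$. The bounds on the derivatives of $G$ are then clear.

Let $\varrho$ be the density on $\mathbb R/\delta\mathbb Z$ obtained by convolving the law of $Y$ with $\chi$. For $|y-z|\le\xi$, we have $\psi(y)\ge e^{-2\xi}\psi(z-\xi)$. The expectation in the statement is therefore at least $e^{-2\xi}\frac{2\delta}{\delta+2}\mathcal J(\psi(\cdot-\xi),\varrho)$, where
$$\mathcal J(\psi,\varrho):=\int_0^\delta\psi\varrho^2+\frac1\delta\int_0^\delta\!\!\int_0^\delta\psi(z)\,\{z-z'\}\,\varrho(z)\varrho(z')\,dz\,dz' .$$
This functional is linear in $\psi$ and invariant under simultaneous translations. By Lemma 4.1, it suffices to bound $\mathcal J(\psi_*,\varrho)$ from below, for every smooth density $\varrho$.

For $0\le z'<z<\delta$ and $d=z-z'$, the pairs $(z,z')$ and $(z',z)$ together carry the weight
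$$\frac d\delta\,\psi_*(z)+\Big(1-\frac d\delta\Big)\psi_*(z')\ge\psi_*(z).$$
Set $U(z):=\int_0^z\varrho$ and $y(z):=e^{-z/2}U(z)$, so that $y(0)=0$ and $y(\delta)^2=\theta$. Then
$$(1-\theta)\,\mathcal J(\psi_*,\varrho)\ge\int_0^\delta e^{-z}\,U'(U'+U)=\int_0^\delta\Big(y'^2+\frac34y^2\Big)+\theta .$$
Under these boundary conditions, the last integral is minimal when $y$ is proportional to $\sinh(\sqrt3z/2)$. Its value is then $\theta\frac{\sqrt3}2\coth\frac{\sqrt3\delta}2$. The result follows, since $\theta\sinh\delta/(1-\theta)=(1+\theta)/2$. ∎

**Lemma 4.3.** *One has $\kappa(\theta)>1$ for every $\theta\in(0,1)$.*

*Proof.* With $x=\delta/2$, the claim reads
$$\sqrt3\,x\coth(\sqrt3\,x)>1-x+(1+x)\tanh x .$$
The right-hand side is less than $2$, so we may assume that $x^2<4/3$.

The expansion $y\coth y=1+\sum_{i\ge1}2y^2/(y^2+\pi^2i^2)$ gives $y\coth y\ge1+y^2/3-y^4/45$. The left-hand side is thus at least $1+x^2-x^4/5$. The right-hand side equals $1+x^2-(1+x)(x-\tanh x)$, and
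$$x-\tanh x=\int_0^x\tanh^2t\,dt\ge\int_0^x\frac{t^2}{1+t^2}\,dt\ge\frac{x^3}{3(1+x^2)} .$$
It remains to check that $5(1+x)>3x(1+x^2)$. This holds because $3x^3<4x<5+2x$. ∎

### 4.2 Two-state chains

*Proof of Proposition 2.5.* For $\epsilon\in(0,1)$, set
$$x(t):=\frac{(1-\epsilon)^2}{v(t)+(1-\epsilon)^2}\in(0,1).$$
As $\epsilon\to0$, the functions $x$ and $x-x'$ converge uniformly to $1/(1+v)$ and $(1+v+v')/(1+v)^2$, which are positive. We can thus fix $\epsilon$ so that $x>\epsilon$ and $x-x'>\epsilon$. Define the positive rates
$$\lambda_{1\partial}=\frac\epsilon x,\qquad\lambda_{2\partial}=\frac{1-\epsilon}{1-x},\qquad\lambda_{21}=\frac{\epsilon x(x-\epsilon)}{(1-\epsilon)(1-x)},\qquad\lambda_{12}=\frac{x-x'-\epsilon+(1-x)\lambda_{21}}x .$$
Let $\mathcal A_t$ be the corresponding sub-Markovian generator on $\{1,2\}$, and set
$$\pi_t:=(x,\,1-x),\qquad h_t:=\Big(\epsilon+\frac{1-\epsilon}x,\ \epsilon\Big).$$
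Then $\pi_t(h_t)=1$ and $\mathbb V_{\pi_t}(h_t)=(1-\epsilon)^2(1-x)/x=v(t)$.

We first check that $\pi'=\pi\mathcal A+\pi$. Its first coordinate is the definition of $\lambda_{12}$, and the sum of its two coordinates is the identity $x\lambda_{1\partial}+(1-x)\lambda_{2\partial}=1$. The chain started from $\pi_0$ therefore satisfies $p_t=e^{-t}$ and has conditional laws $\pi_t$.

We next check that $h'+\mathcal Ah+h=0$. Its second coordinate is the definition of $\lambda_{21}$. The first one follows, because $\pi(h'+\mathcal Ah+h)=(\pi(h))'=0$.

Hence $\varphi\mapsto\bar Q_{s,t}(h_t\varphi)/h_s$ is the transition kernel of a two-state Markov chain without killing, which sends the law $h_s\pi_s$ to $h_t\pi_t$. Its jump rates are bounded away from $0$, so it forgets its initial state at a uniform exponential rate. Applying this to $\varphi/h_t$ gives Assumption B. Assumptions A and C are immediate. ∎

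*Proof of Corollary 2.6.* For $\xi\in(0,\delta)$, let $\mu_\xi$ be a smooth probability density on $\mathbb R/\delta\mathbb Z$ supported in $(0,\xi)$. Set $\psi_\xi:=\psi_**\mu_\xi$ and $v:=\psi_\xi/\xi$. Then $v>0$ and $v+v'=\mu_\xi/\xi\ge0$, so Proposition 2.5 applies.

The environment is resonant, with $q=1$, $b=0$ and $\bar v=1/(\xi\delta)$. The function $a$ is smooth and non-constant, so Theorem 2.2 gives the second property.

If $T=o(N)$, then $j\delta_N-j\delta\to0$ uniformly for $j\le T/\delta_N$, and hence $\Sigma^N_T/S_T\to a(0)/(1+2\bar v)$. Moreover,
$$\frac{a(z)}{1+2\bar v}=\frac{\xi(e^\delta-1)+2\sinh(\delta)\,\psi_\xi(z)}{\xi\delta+2}.$$
As $\xi\to0$, we have $\psi_\xi(0)\to\psi_*(0^-)=\theta/(1-\theta)$. Also, $\psi_\xi\to\psi_*$ almost everywhere, with uniform positive upper and lower bounds. Therefore
$$\frac{a(0)}{1+2\bar v}\to\frac{1+\theta}2\qquad\text{and}\qquad\frac H{1+2\bar v}\to\frac\delta2\coth\frac\delta2 .$$
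For small $\xi$, this gives the first property and, by Proposition 2.4, the third. ∎
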